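# Descent with Rotated Gradients and the Exact Price of Misalignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax rate of convex optimization when the expected output of the gradient oracle is the true gradient multiplied by an unknown, slowly varying, possibly non-symmetric matrix. The exponent depends on the matrix only through its *phase* $\theta<\pi/2$, the half-angle of the smallest sector containing its numerical range. Up to logarithms, the dimension-free query complexity is $\epsilon^{-2\pi/(\pi-2\theta)}$ for Lipschitz objectives, $\epsilon^{-2-\theta/(\pi-\theta)}$ for smooth objectives with noise, and $\epsilon^{-\pi/(2\pi-2\theta)}$ for smooth objectives without noise. One algorithm attains all three without knowing $\theta$. The lower bounds hold for every randomized algorithm, even when the matrix is a fixed rotation. As applications, we treat hidden convexity with misaligned gradients, and we find the minimax regret of the online problem in every dimension.

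## 1 Introduction

The classical theory of stochastic convex optimization gives matching upper and lower bounds when gradient estimates are unbiased (Nemirovski and Yudin, 1983; Lan, 2012). Preconditioning, compression and inexact differentiation all introduce bias. Many convergence guarantees are known for biased estimates; see Ajalloeian and Stich (2020) and the survey of Demidovich et al. (2023).

Bhaskara et al. (2025) studied *misaligned* oracles $h$, whose mean is only positively correlated with the gradient. When $\mathbb E[h(x)]=A(x)\nabla f(x)$ for a slowly varying symmetric positive definite (SPD) matrix, they obtained error $\tilde O(N^{-1/2})$ after $N$ queries. For general misalignment they obtained $\tilde O(N^{-1/3})$, provided that $f$ is smooth. They asked whether the slower rate is necessary, and whether one meta-algorithm can replace their separate constructions, noting the difficulty caused by non-PSD transformations.

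Symmetry is easily lost. It fails for triangular preconditioners, for products of non-commuting preconditioners, and for backward passes that use an inexact adjoint (Lillicrap et al., 2016). Without it, $A^{-1}$ no longer defines the inner product in which the usual analysis telescopes. For non-smooth $f$, we know of no earlier dimension-free convergence guarantee even for a constant non-symmetric matrix. In this work we remove the symmetry assumption and determine what doing so costs.

**Contributions and Applications.** The *phase* of a real matrix $A$ is the largest value of $|\arg(w^*Aw)|$ over nonzero complex vectors $w$. An SPD matrix has phase zero, although it can turn a real vector by almost a right angle. A rotation by $\theta$ has phase $\theta$.

(I) THE MINIMAX RATE: Suppose that $\nabla f$ is $\nu$-Hölder with constant $L$, a minimizer has norm at most $R$, the noise has variance at most $\sigma^2$, and each $A(x)$ has phase at most $\theta$. Define

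$$\varepsilon_\theta(N)=\min_{T\in\{1,\dots,N\}}\left\{\frac{L\,(RT^{\theta/\pi})^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma RT^{\theta/\pi}}{\sqrt N}\right\}.\tag{1}$$

We prove that the dimension-free minimax error is $\tilde\Theta(\min\{LR^{1+\nu},\varepsilon_\theta(N)\})$ (Theorems 4.2 and 5.1). In words, a method that takes $T$ steps pays as if the minimizer were $T^{\theta/\pi}$ times farther away. The main cases are:

| Setting | Optimal error | $\theta=0$ | $\theta\to\pi/2$ |
|---|---|---|---|
| Lipschitz | $N^{-1/2+\theta/\pi}$ | $N^{-1/2}$ | $1$ |
| Smooth, noisy | $N^{-(\pi-\theta)/(2\pi-\theta)}$ | $N^{-1/2}$ | $N^{-1/3}$ |
| Smooth, noiseless | $N^{-2+2\theta/\pi}$ | $N^{-2}$ | $N^{-1}$ |

The two rates of Bhaskara et al. (2025) are thus the endpoints of a continuum of optimal rates. Slow variation alone does not give $N^{-1/2}$, since our lower bound uses a constant matrix.

The closest lower bound is due to Vasin and Gasnikov (2026). They obtained the exponent of the last row for linear-span methods, using quadratics and matrices with $\|A-\mathrm{Id}\|\le\sin\theta$, and left its sharpness open even for such fixed linear oracles. These matrices have phase at most $\theta$, so our upper bound shows that their exponent is sharp for these oracles. Related spectral arguments appear in Azizian et al. (2020).

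(II) HIDDEN CONVEXITY: For $f=C\circ P$ with $C$ convex and $P$ an unknown change of coordinates, we obtain error $\tilde O(N^{-1/2+\theta/\pi})$. With unbiased gradients, Fatkhullin et al. (2023) and Bhaskara et al. (2025) obtained the exponent $1/3$, and Tyurin et al. (2026) improved it to $1/2$. What is new here is the misaligned case.

(III) ONLINE LEARNING: Suppose a learner in $\mathbb R^d$ sees each of $T$ loss vectors only after multiplication by an unknown matrix of phase $\theta$. We show that the minimax regret grows by the factor $\Theta(\min\{d,T\}^{\theta/\pi})$.

**Organization.** Section 3 analyzes *fractional descent*, the meta-algorithm behind all our upper bounds. Section 4 applies it to convex optimization, and Section 5 proves the matching lower bound. Sections 6 and 7 contain the applications.

## 2 Notation and Preliminaries

Norms are Euclidean or operator norms, $[T]=\{1,\dots,T\}$, and $\Pi_D$ is the projection onto the ball of radius $D$ about the origin. We write $x_\star$ for a minimizer of $f$ and $F(x)=f(x)-f(x_\star)$. Oracle calls use independent randomness.

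*Phase.* For $\phi\in[0,\pi/2)$, let $\mathcal C_\phi$ be the set of real $d\times d$ matrices $M$ such that $w^*Mw\in\{re^{is}:r\ge0,\ |s|\le\phi\}$ for all $w\in\mathbb C^d$. This is a convex cone. It is closed under inversion, because $(Mw)^*M^{-1}(Mw)=\overline{w^*Mw}$.

*Conditioning.* For $\kappa\ge1$, let
$$\mathcal M_\kappa=\{B:\ \|B\|\le1,\ \langle Bv,v\rangle\ge\|v\|^2/\kappa\ \text{ for all }v\in\mathbb R^d\}.$$
After rescaling, every $A$ with positive definite symmetric part has $A^{-1}\in\mathcal M_\kappa$ for some $\kappa$. Members of $\mathcal M_\kappa$ have phase at most $\arccos(1/\kappa)\le\pi/2-1/\kappa$, so we always take $\theta\le\arccos(1/\kappa)$. Multiplication by $e^{i\theta}$ on $\mathbb C^m=\mathbb R^{2m}$ has phase $\theta$ and $\kappa=1/\cos\theta$.

*Function properties.* For $\nu\in[0,1]$, a convex $f$ is $(L,\nu)$-*smooth* if $\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|^\nu$ for all $x,y$ and all choices of subgradients. The case $\nu=0$ includes every $L/2$-Lipschitz convex function. Such functions satisfy $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+L\|y-x\|^{1+\nu}$. In particular, $F(0)\le L\|x_\star\|^{1+\nu}$.

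*Parameter tuning.* Algorithms may use the problem parameters unless we say otherwise. The notation $\tilde O$ hides factors polynomial in $\kappa$, $1+\rho R$ and $\log N$, where $\rho$ is the Lipschitz constant of $A(\cdot)^{-1}$. It hides no dependence on $d$.

## 3 Fractional Descent

The results of this section are deterministic and hold for arbitrary sequences.

**(A1) Oracle & Assumptions.** In round $t\in[T]$ the algorithm proposes $y_t$ and receives a vector $h_t$. The true loss vector is $B_th_t$ for an unknown $B_t\in\mathcal M_\kappa$. The comparators satisfy $\|u_t\|\le R$, and $D=\kappa R$.

---
**Algorithm 1** Fractional Descent.

**Require:** Angle $\phi\in[0,\pi/2)$, step size $\eta$, radius $D$.

1. Set $\gamma=2\phi/\pi$ and $c_k=\prod_{j=1}^k(1-\gamma/j)$, with $c_0=1$.
2. For $t=1,2,\dots$:
   - Propose $y_t\leftarrow\frac12\sum_{s<t}c_{t-s}\,a_s$ and receive $h_t$.
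   - Set $z_t\leftarrow\Pi_D[y_t-\eta h_t]$ and $a_t\leftarrow z_t-y_t$.
---

**Connection to Momentum.** When the projection is inactive, $y_t=-\frac\eta2\sum_{s<t}c_{t-s}h_s$. For $\phi=0$ this is gradient descent. For $\phi>0$, $c_k$ decays like $k^{-\gamma}$ and is the $k$th moment of the $\mathrm{Beta}(1-\gamma,\gamma)$ distribution. The iterate is then a mixture of momentum buffers over all time scales. Power-law memory has been used in optimization for other purposes (Hai and Rosenfeld, 2019; Yarotsky, 2025).

**Overview of Techniques.** The generating function $\psi(\zeta)=\sum_kc_k\zeta^k=(1-\zeta)^{\gamma-1}$ satisfies $|\arg\psi|\le\pi/2-\phi$ in the unit disk. This leaves room for a matrix of phase $\phi$, and yields a positivity statement that replaces telescoping. The principle comes from control theory (Bode, 1945; Chen et al., 2024).

Two further facts make it useful here. First, $y_t$ is an average of past iterates, which lets us handle projections and varying matrices. As in Bhaskara et al. (2025), we project onto an enlarged ball. Second, the observable *energy* of an interval $\mathcal I$,
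$$E_{\mathcal I}=\sum_{t\in\mathcal I}\big(\|z_t\|^2-\|y_t\|^2\big),$$
bounds the regret even when $\phi$ was chosen too small. This will let us adapt to an unknown phase.

**Lemma 3.1.** *The series $p=(\psi-1)/(\psi+1)=\sum_{k\ge1}p_k\zeta^k$ has $p_k\ge0$, $\sum_kp_k=1$ and $\sum_kp_k\min\{k,n\}\le4n^\gamma$ for all $n\ge1$. Algorithm 1 satisfies*
$$y_t=\sum_{k<t}p_kz_{t-k}.\tag{2}$$
*Any sequences satisfying (2) and $\|z_t\|\le D$ also satisfy $\|y_t\|\le D$ and, on every interval $\mathcal I$ of length $n$,*
$$E_{\mathcal I}\ge-4D^2n^\gamma,\qquad\Big\|\sum_{t\in\mathcal I}(z_t-y_t)\Big\|\le8Dn^\gamma.$$

The proof is in Appendix A. The positivity statement is the following.

**Lemma 3.2.** *For any sequences satisfying (2), any $n$, and any $M\in\mathcal C_\phi$,*
$$Q_n(M):=\sum_{t\le n}\langle M(z_t-y_t),z_t+y_t\rangle\ge0.$$

*Proof.* Let $a_t=z_t-y_t$. Since $(1+p)/(1-p)=\psi$, we have $z_t+y_t=\sum_{s\le t}c_{t-s}a_s$. Put $\hat a(\omega)=\sum_{t\le n}a_te^{it\omega}$. For $0<r<1$,
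$$\sum_{s\le t\le n}r^{t-s}c_{t-s}\langle Ma_t,a_s\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}\psi(re^{-i\omega})\,\hat a(\omega)^*M\hat a(\omega)\,d\omega.$$
The two factors of the integrand have arguments at most $\pi/2-\phi$ and $\phi$ in absolute value, so its real part is non-negative. Let $r\to1$. ∎

To handle variation, fix a margin $\delta\in(0,\phi]$ and set $\mu=\sin\delta/(2\kappa)$. Call an interval *calm* if, within it, $\sum\|B_{t+1}-B_t\|\le\mu$ and $\sum\|u_{t+1}-u_t\|\le R$. A greedy partition splits $[T]$ into at most
$$1+\frac1\mu\sum_{t<T}\|B_{t+1}-B_t\|+\frac1R\sum_{t<T}\|u_{t+1}-u_t\|\tag{3}$$
calm intervals. The quantity we bound is
$$S_{\mathcal I}=\sum_{t\in\mathcal I}\Big(\eta\langle B_th_t,z_t-u_t\rangle+\frac{\|a_t\|^2}{2\kappa}\Big).$$
By Young's inequality, it controls the regret:
$$\sum_{t\in\mathcal I}\langle B_th_t,y_t-u_t\rangle\le\frac{S_{\mathcal I}}\eta+\frac{\kappa\eta}2\sum_{t\in\mathcal I}\|h_t\|^2.\tag{4}$$

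**Theorem 3.3.** *Assume (A1).*

*(a) If $B_t=B\in\mathcal C_\phi$ and $u_t=u$ for all $t$, then $S_{[T]}\le8DRT^\gamma$.*

*For the remaining parts, suppose $[T]$ splits into at most $K$ calm intervals. Let $\mathcal R^2=D^2K^{1-\gamma}T^\gamma$ and $\mathcal E_{\mathcal I}=4+E_{\mathcal I}/\mathcal R^2$. For every interval $\mathcal I\subseteq[T]$ we have $\mathcal E_{\mathcal I}\ge0$, and:*

*(b) If every $B_t\in\mathcal C_{\phi-\delta}$, then $S_{\mathcal I}\le\mathcal R^2(40-\mu\mathcal E_{\mathcal I}/2)$.*

*(c) Whatever the phases of the $B_t$, $S_{\mathcal I}\le\mathcal R^2(40+\mathcal E_{\mathcal I})/\sin\phi$.*

*Proof.* The projection gives $\eta h_t=-a_t-\lambda_tz_t$, where $\lambda_t\ge0$ and $\lambda_t=0$ unless $\|z_t\|=D$. When $\|z_t\|=D$, we have $\langle B_tz_t,z_t-u_t\rangle\ge D^2/\kappa-DR=0$. Using $2z_t=a_t+(z_t+y_t)$ and $\langle B_ta_t,a_t\rangle\ge\|a_t\|^2/\kappa$, we get
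$$S_{\mathcal I}\le-\frac Y2+\sum_{t\in\mathcal I}\langle a_t,B_t^\top u_t\rangle,\qquad Y:=\sum_{t\in\mathcal I}\langle B_ta_t,z_t+y_t\rangle.\tag{5}$$
Part (a) and the bound $\mathcal E_{\mathcal I}\ge0$ now follow from Lemmas 3.1 and 3.2.

Next let $\mathcal I$ be calm. Renumber its rounds $1,\dots,n$ and put $\Gamma=4D^2n^\gamma$. The vectors $B_t^\top u_t$ have norm at most $R$ and total variation at most $2R$. Summation by parts therefore bounds the second term in the bound (5) by $8Dn^\gamma\cdot3R\le6\Gamma$.

To bound $Y$, we first remove the influence of earlier rounds. Let $y'_t=\sum_{k<t}p_kz_{t-k}$ in the new numbering, so that $\sum_t\|y_t-y'_t\|\le D\sum_kp_k\min\{k,n\}\le\Gamma/D$. Define $Q_t$ from the pair $(z,y')$, and put $q_t=Q_t(\mathrm{Id})\ge0$. Let $Y'$ be $Y$ with $y$ replaced by $y'$ throughout. All of $z_t,y_t,y'_t$ have norm at most $D$, so
$$|Y-Y'|\le4\Gamma,\qquad|E_{\mathcal I}-q_n|\le2\Gamma,\qquad q_t\le q_n+\Gamma.$$
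The last bound is Lemma 3.1 applied to $(z,y')$.

For any matrix $M$, both matrices $\frac{\|M\|}{\sin\phi}\mathrm{Id}\pm M$ lie in $\mathcal C_\phi$. Hence $|Q_t(M)|\le\|M\|q_t/\sin\phi$, and summation by parts gives
$$Y'=Q_n(B_n)+\sum_{t<n}Q_t(B_t-B_{t+1})\ge Q_n(B_n)-\frac{\mu(q_n+\Gamma)}{\sin\phi}.\tag{6}$$

In case (b), let $w$ be a complex unit vector and $\zeta=w^*B_nw$. Then
$$\operatorname{Re}\zeta\,\sin\phi-|\operatorname{Im}\zeta|\cos\phi=|\zeta|\sin(\phi-|\arg\zeta|)\ge2\mu.$$
Thus $B_n-\frac{2\mu}{\sin\phi}\mathrm{Id}\in\mathcal C_\phi$, and $Q_n(B_n)\ge2\mu q_n/\sin\phi$. Since $\mu\le\frac12\sin\phi$, (6) gives $Y'\ge\mu q_n-\Gamma$. So $Y\ge\mu E_{\mathcal I}-6\Gamma$, and $S_{\mathcal I}\le9\Gamma-\mu E_{\mathcal I}/2$.

In case (c), use $Q_n(B_n)\ge-q_n/\sin\phi$ in (6). This gives $Y'\ge-(2q_n+\Gamma)/\sin\phi$. So $Y\ge-(2E_{\mathcal I}+9\Gamma)/\sin\phi$, and $S_{\mathcal I}\le(E_{\mathcal I}+11\Gamma)/\sin\phi$.

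Finally, a general interval splits into at most $K$ calm pieces. Both $S$ and $E$ are additive, and by concavity the values of $\Gamma$ sum to at most $4\mathcal R^2$. Substituting $E_{\mathcal I}=\mathcal R^2(\mathcal E_{\mathcal I}-4)$ proves (b) and (c). ∎

## 4 Convex Optimization with Matrix-Transformed Gradients

**(A2) Oracle & Assumptions.** The function $f$ is convex and $(L,\nu)$-smooth, and $\|x_\star\|\le R$. The oracle satisfies $\mathbb E[h(x)]=A(x)\nabla f(x)$ and $\mathbb E\|h(x)-\mathbb E[h(x)]\|^2\le\sigma^2$. The matrices $B(x)=A(x)^{-1}$ lie in $\mathcal M_\kappa\cap\mathcal C_\theta$ and satisfy $\|B(x)-B(y)\|\le\rho\|x-y\|$.

Up to scaling, the SPD model of Bhaskara et al. (2025) is the case $\theta=\nu=0$ with a bounded oracle. We place Algorithm 1 inside the accelerated scheme of Lan (2012), and treat Hölder smoothness as in Nesterov (2015).

---
**Algorithm 2** Accelerated Fractional Descent.

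**Require:** Angle $\phi$, horizon $T$, minibatch size $b$, bound $K\ge1$.

1. Set $D=\kappa R$, $\mathcal R^2=D^2K^{1-\gamma}T^\gamma$, $r=\mathcal RT^{-3/2}$, $G=Lr^\nu+\sigma/\sqrt b$ and $\eta=r/(8\kappa G)$.
2. Start Algorithm 1 with $(\phi,\eta,D)$. Set $\bar x_0=0$ and $W_t=t(t+1)/2$.
3. For $t=1,\dots,T$:
   - Set $x_t\leftarrow(W_{t-1}\bar x_{t-1}+ty_t)/W_t$.
   - Let $\bar h_t$ be the average of $b$ calls to $h(x_t)$, and send $h_t=t\bar h_t$ to Algorithm 1.
   - Set $\bar x_t\leftarrow(W_{t-1}\bar x_{t-1}+tz_t)/W_t$.
4. Return $\bar x_T$ and $\mathcal E=\mathcal E_{[T]}$.
---

We apply Section 3 with $B_t=B(x_t)$ and $u_t=x_\star$.

**Lemma 4.1.** *There is a random variable $Z\ge0$ with $\mathbb E[Z]\le1$ such that*
$$0\le F(\bar x_T)\le\bar\varepsilon\Big(\frac{S_{[T]}}{\mathcal R^2}+Z\Big),\qquad\bar\varepsilon:=16\kappa\Big(\frac{L\mathcal R^{1+\nu}}{T^{(1+3\nu)/2}}+\frac{\sigma\mathcal R}{\sqrt{bT}}\Big).$$

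*Proof.* Let $g_t=\nabla f(x_t)$. We have $\bar x_t-x_t=ta_t/W_t$, and $s^{1+\nu}\le r^{1+\nu}+r^{\nu-1}s^2$ for all $s\ge0$. Smoothness at $x_t$, followed by convexity, gives
$$W_tF(\bar x_t)\le W_{t-1}F(\bar x_{t-1})+t\langle g_t,z_t-x_\star\rangle+W_tLr^{1+\nu}+2Lr^{\nu-1}\|a_t\|^2.$$
The noise $\xi_t=B_t\bar h_t-g_t$ has conditional mean zero and conditional second moment at most $G^2$. Also,
$$t\langle g_t,z_t-x_\star\rangle\le\langle B_th_t,z_t-x_\star\rangle-t\langle\xi_t,y_t-x_\star\rangle+\kappa\eta t^2\|\xi_t\|^2+\frac{\|a_t\|^2}{4\kappa\eta}.$$
Since $2Lr^{\nu-1}\le1/(4\kappa\eta)$, summing over $t$ yields $\eta W_TF(\bar x_T)\le S_{[T]}+\mathcal R^2Z$, where
$$\mathcal R^2Z=\eta\Big|\sum_tt\langle\xi_t,y_t-x_\star\rangle\Big|+\kappa\eta^2\sum_tt^2\|\xi_t\|^2+\eta T^3Lr^{1+\nu}.$$
The first term has expectation at most $2\eta DGT^{3/2}\le\mathcal R^2/4$. The other two have expectations at most $\mathcal R^2/64$ and $\mathcal R^2/8$. Finally, $\mathcal R^2/(\eta W_T)\le16\kappa GrT=\bar\varepsilon$. ∎

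For a total budget of $N$ queries, set
$$\delta=\frac1{2\kappa\log(eN)},\qquad\mu=\frac{\sin\delta}{2\kappa},\qquad K=1+\frac{8\rho D\log N}\mu,\qquad m=\Big\lceil\frac{\arccos(1/\kappa)}\delta\Big\rceil+1.\tag{7}$$
Since $\|x_{t+1}-x_t\|\le8D/(t+1)$, the bound (3) shows that $K$ calm intervals suffice for every $T\le N$.

A *run with angle $\phi$ and budget $n$* is Algorithm 2 with $T$ attaining the minimum in $\varepsilon_\phi(n)$ and $b=\lfloor n/T\rfloor$. As $\mathcal R\le\kappa\sqrt K\,RT^{\phi/\pi}$ and $bT\ge n/2$, such a run has
$$\bar\varepsilon\le23\kappa^3K\,\varepsilon_\phi(n).\tag{8}$$

---
**Algorithm 3** Optimization with Unknown Phase.

1. For $j=1,\dots,m$, perform a fresh run with angle $j\delta$ and budget $n=\lfloor N/m\rfloor$.
2. Return the output of the first run with $\mathcal E\le328/\mu$, or of run $m$ if there is none.
---

**Theorem 4.2.** *Assume (A2) and $N\ge m$. Algorithm 3 does not use $\theta$, makes at most $N$ queries, and returns $\hat x$ with*
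$$\mathbb E[f(\hat x)-f(x_\star)]\le\tilde O(\varepsilon_\theta(N)).$$
*If $A$ is constant and $\theta$ is known, then for every $N\geq1$ a single run with angle $\theta$, budget $N$ and $K=1$ has expected error at most $207\kappa^3\varepsilon_\theta(N)$.*

*Proof.* The second claim follows from Theorem 3.3(a), Lemma 4.1 and (8).

For the first, note that all angles are admissible, since $m\delta<\arccos(1/\kappa)+2\delta\le\pi/2$. Let $j_0=\lceil\theta/\delta\rceil+1\le m$, and let $F_j$ and $\bar\varepsilon_j$ refer to run $j$.

If $j\ge j_0$, Theorem 3.3(b) and Lemma 4.1 give
$$0\le F_j\le\bar\varepsilon_j(40-\mu\mathcal E/2+Z).$$
Hence $\mathbb E[F_j]\le41\bar\varepsilon_j$ and $\mathbb E[\mathcal E]\le82/\mu$. By Markov's inequality the run is rejected with probability at most $1/4$. So run $j\ge j_0$ is reached with probability at most $4^{j_0-j}$.

For every $j$, Theorem 3.3(c) and Lemma 4.1 give
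$$\mathbb E\big[F_j\,\mathbf 1\{\mathcal E\le328/\mu\}\big]\le\Lambda_0\,\bar\varepsilon_j,\qquad\Lambda_0:=\frac{41+328/\mu}{\sin\delta}.$$
For $j=m$ the same bound holds without the indicator, by the previous paragraph.

Now $\varepsilon_\phi(n)$ is non-decreasing in $\phi$, and $\varepsilon_{\phi+\delta}(n)\le N^{2\delta/\pi}\varepsilon_\phi(n)\le2\varepsilon_\phi(n)$. Since $j_0\delta\le\theta+2\delta$ and the runs are independent,
$$\mathbb E[F(\hat x)]\le\Lambda_0\cdot23\kappa^3K\cdot4\varepsilon_\theta(n)\Big(j_0-1+\sum_{j\ge j_0}2^{j_0-j}\Big)=\tilde O(\varepsilon_\theta(n)).$$
Finally, $n\ge N/(2m)$. Replacing the optimal $T$ in (1) by $\min\{T,n\}$ shows that $\varepsilon_\theta(n)\le(2m)^2\varepsilon_\theta(N)$. ∎

**Arbitrary Variation.** Single rounds are always calm, so $K=T$ is valid even when $A(\cdot)$ is discontinuous. For $\nu=1$ and $\phi=\theta+\delta$, Algorithm 2 then has expected error $O(\kappa LD^2/T+\kappa\sigma D/\sqrt b)$. Taking $b=T^2$ gives $O(N^{-1/3})$. This recovers the second rate of Bhaskara et al. (2025) when $\|\mathbb E[h]\|/\|\nabla f\|$ is bounded above and below; their result needs only the lower bound on this ratio.

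## 5 A Matching Lower Bound

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Fix $\theta\in[0,\pi/2)$, $\nu\in[0,1]$, $L,R>0$, $\sigma\ge0$ and $N\ge1$. In some dimension $d=O(N^9)$, every randomized algorithm making $N$ queries has an instance of (A2) on which*
$$\mathbb E[f(\hat x)-f(x_\star)]\ge c\min\{LR^{1+\nu},\varepsilon_\theta(N)\}.$$
*The matrix $A$ is constant and orthogonal, and turns every vector by exactly $\theta$. The algorithm may query anywhere in $\mathbb R^d$, and may also observe exact function values.*

**Overview of Techniques.** We use a smoothed maximum of linear functions (Guzmán and Nemirovski, 2015), and noise that reveals each new piece with small probability (Arjevani et al., 2023). Classically the pieces are orthogonal. Here a new piece need only be orthogonal to the *rotated* earlier pieces. The pieces can then be positively correlated, which makes the minimum deeper.

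**Lemma 5.2.** *Let $A$ be multiplication by $e^{i\theta}$ on $V=\mathbb C^m$, viewed as $\mathbb R^{2m}$. There are linearly independent unit vectors $g_1,\dots,g_m$ and a vector $u$ with $\|u\|\le1$ such that*
$$\langle g_j,Ag_k\rangle=0\ \text{ for }k<j,\qquad\langle g_j,u\rangle\ge\epsilon:=\tfrac14m^{\theta/\pi-1/2}\ \text{ for all }j.$$

*Proof.* Let $\gamma=2\theta/\pi$. Give $(0,\pi)$ the probability density proportional to $\cot^\gamma(\omega/2)$. In the corresponding complex $L^2$ space, let $g_j(\omega)=e^{-ij\omega}$, and let $V$ be their complex span.

The function $\Psi(\zeta)=\big(\frac{1+\zeta}{1-\zeta}\big)^\gamma$ is analytic in the unit disk, and $|\Psi(re^{i\omega})|=O(|\omega|^{-\gamma})$ uniformly in $r$. By Cauchy's theorem and dominated convergence, $\int_{-\pi}^\pi e^{in\omega}\Psi(e^{i\omega})\,d\omega=0$ for $n\ge1$. On $(0,\pi)$ we have $\Psi(e^{i\omega})=e^{i\theta}\cot^\gamma(\omega/2)$, and the value at $-\omega$ is the conjugate. Therefore
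$$\operatorname{Re}\int_0^\pi e^{in\omega}e^{i\theta}\cot^\gamma(\omega/2)\,d\omega=0.$$
With $n=j-k$, this is the first claim.

Next, $\cot(\omega/2)\le2/\omega$ on $(0,\pi)$ and $\cot(\omega/2)\ge1/\omega$ on $(0,1]$. So $(0,1/m]$ has probability at least $m^{\gamma-1}/\pi$. On this interval $\operatorname{Re}g_j\ge1/2$. Take $u$ to be its $L^2$-normalized indicator, projected onto $V$. ∎

**The Hard Instance.** The usual way to deter very large queries is a radial term. That fails here, because its transformed gradient would let the algorithm compute $Ax$ for any $x$. We use an anisotropic term instead, in the spirit of the wall function of Bubeck et al. (2019).

Fix $T\in[N]$. Set $m=4T$, $n=N+1$, $M=800^2m^3n^5$ and $\tau=\epsilon/(100m)$, with $\epsilon$ from Lemma 5.2. Let $\mathbb R^d=V\oplus(\mathbb C^M)^n$, and let $A$ be multiplication by $e^{i\theta}$. Let $\Lambda$ vanish on $V$ and multiply the $l$th copy of $\mathbb C^M$ by $l/n$. With $\ell_j(v)=\langle g_j,v\rangle-5j\tau$ and $\Delta_m$ the probability simplex, define
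$$f_1(v)=\max_{\lambda\in\Delta_m}\Big\{\sum_j\lambda_j\ell_j(v)-\frac\tau2\Big\|\sum_j\lambda_jg_j\Big\|^2\Big\},\qquad f_2(v)=\sqrt{\tau^2+\|\Lambda v\|^2}-\frac\epsilon2,$$
$$f(v)=\max_{\alpha\in[0,1]}\{\alpha f_1(v)+(1-\alpha)f_2(v)+\tau\alpha(1-\alpha)\}.$$
Below, $\lambda$ and $\alpha$ denote the unique maximizers. We use three facts.

- The function $f_1$ is the Moreau envelope of $\ell=\max_j\ell_j$. We have $\ell-\tau/2\le f_1\le\ell$ and $\nabla f_1=\sum_j\lambda_jg_j$. By optimality of $\lambda$, if $\lambda_j>0$ then $\ell_j\ge\ell-2\tau$.
- The weight $\alpha$ equals $\frac12+\frac{f_1-f_2}{2\tau}$ clipped to $[0,1]$, and $\nabla f=\alpha\nabla f_1+(1-\alpha)\nabla f_2$. Both $f_1$ and $f_2$ are convex and $1$-Lipschitz, with $1/\tau$-Lipschitz gradients. So $f$ is convex and $1$-Lipschitz, with a $3/\tau$-Lipschitz gradient.
- We have $f\ge\max\{f_1,f_2\}$, and $\alpha=0$ at $-u$. Hence $-u$ minimizes $f$, with value $\tau-\epsilon/2$.

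Let $j^*$ be the largest index with $\lambda_{j^*}>0$. The oracle draws $\chi\sim\mathrm{Bernoulli}(p)$, where $p=T/N$, and returns
$$h(v)=A\big(\nabla f(v)+(\chi/p-1)\,\alpha\lambda_{j^*}g_{j^*}\big).$$
Its mean is $A\nabla f(v)$ and its variance is at most $(1-p)/p$.

We hide this instance with a Haar-random orthogonal matrix $U$, so that a query $x$ returns $f(U^\top x)$ and $Uh(U^\top x)$. Count the output as query $n$, and write $v_t=U^\top x_t$. The next two lemmas are proved in Appendix B. The first is a reduction to span methods, similar to that of Chewi et al. (2023).

**Lemma 5.3.** *On a suitable probability space there are independent standard Gaussian vectors $\xi_1,\dots,\xi_n\in\mathbb R^d$ such that each $v_t$ lies in the real span of $\xi_1,\dots,\xi_t,h(v_1),\dots,h(v_{t-1})$.*

Let $\mathcal L_{t,k}$ be the real subspace of vectors $\sum_{s\le n}q_s(\Lambda^2)\xi_s+w$, where the $q_s$ are complex polynomials of degree less than $t$ and $w$ lies in the real span of $Ag_1,\dots,Ag_k$.

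**Lemma 5.4.** *With probability at least $3/4$, for all $k<m$ and all $v\in\mathcal L_{n,k}$,*
$$\max_{j>k}|\langle g_j,v\rangle|\le(\tau/\epsilon)\|\Lambda v\|.$$

*Proof of Theorem 5.1.* Let $k_t$ count the queries before $t$ with $\chi=1$. Since $\mathbb E[k_n]=T$, we have $k_n<m$ with probability at least $3/4$. We work on the intersection of this event with that of Lemma 5.4, which has probability at least $1/2$.

Take $v\in\mathcal L_{n,k}$ with $k<m$, and let $\beta=\max_{j>k}|\langle g_j,v\rangle|$. We claim that
$$\alpha\lambda_j=0\ \text{ for all }j>k+1,\qquad f(v)\ge-0.07\epsilon.\tag{9}$$

*Case 1: $\beta\le\tau$.* For $j>k+1$ we have $\ell_j\le\ell_{k+1}-3\tau$, so $\lambda_j=0$. Also $f\ge\ell_m-\tau/2\ge-7m\tau=-0.07\epsilon$.

*Case 2: $\beta>\tau$.* Lemma 5.4 gives $f\ge f_2\ge\epsilon\beta/\tau-\epsilon/2\ge50\beta>0$. If $\lambda_j>0$ for some $j>k$, then $f_1\le\ell_j+2\tau\le\beta\le f_2-\tau$, so $\alpha=0$.

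We now show by induction that $v_t\in\mathcal L_{t,k_t}$. By Lemma 5.3, it suffices to deduce from this inclusion that $h(v_t)\in\mathcal L_{t+1,k_{t+1}}$. The contribution of $f_2$ to $h(v_t)$ is a complex multiple of $\Lambda^2v_t$. This raises the polynomial degrees by one and annihilates $w$. By (9), the contribution of $f_1$ lies in the real span of $Ag_1,\dots,Ag_{k_t+1}$. When $\chi=0$ its highest term is deleted, so it lies in the span of $Ag_1,\dots,Ag_{k_t}$. This completes the induction.

Applying (9) to $v_n$ shows that the output has error at least $0.4\epsilon$ on our event. Its expected error is thus at least $0.2\epsilon$, and the same holds for some fixed $U$.

Now rescale the objective to $sRf(U^\top x/R)$ and the oracle to $sUh(U^\top x/R)$. The objective is $(L,\nu)$-smooth if $s\le L(R\tau)^\nu/3$. The variance is at most $\sigma^2$ if $s\le\sigma\sqrt{T/N}$, and it is zero if $T=N$. Let $e_1(T)$ and $e_2(T)$ be the two terms in (1). Since $\epsilon=\Theta(T^{\theta/\pi-1/2})$ and $\tau=\Theta(\epsilon/T)$, the largest admissible $s$ gives expected error
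$$0.2\,sR\epsilon=\Omega(\min\{e_1(T),e_2(T)\}),\quad\text{and }\Omega(e_1(N))\text{ when }T=N.$$

It remains to choose $T$. If $e_1(N)\ge e_2(N)$, take $T=N$. Otherwise take the least $T$ with $e_1(T)<e_2(T)$. If this is $T=1$, the bound is $\Omega(LR^{1+\nu})$. If $T>1$, then
$$e_1(T)\ge e_1(T-1)/4\ge e_2(T-1)/4\ge e_2(T)/8,$$
and the bound is $\Omega(\varepsilon_\theta(N))$. ∎

## 6 Hidden Convexity

We now allow both an unknown change of coordinates and an unknown misalignment.

**(A3) Oracle & Assumptions.** Let $f=C\circ P$, where $C$ is convex and $H$-Lipschitz and $P$ is a differentiable bijection of $\mathbb R^d$. Its Jacobian $J$ is $\rho$-Lipschitz, with $\|J\|\le\kappa$ and $\|J^{-1}\|\le1$. Every $x$ with $f(x)\le f(0)$ lies within distance $R$ of $x_\star$. Writing $\nabla f(x)=J(x)^\top\nabla C(P(x))$, the oracle satisfies $\mathbb E[h(x)]=A(x)\nabla f(x)$ and $\mathbb E\|h(x)\|^2\le H^2$, with $A$ as in (A2).

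**Algorithm Outline.** As in Cutkosky et al. (2023), the online learner chooses the steps. For $N\ge2$, take $\delta,\mu$ from (7) and set
$$R'=2\kappa R,\quad D=\kappa R',\quad\phi=\theta+\delta,\quad\tau=\frac{\log N}N,\quad K=1+D\log N\Big(\frac\rho\mu+\rho+\frac\kappa{R'}\Big).$$
Let $\mathcal R^2=D^2K^{1-\gamma}N^\gamma$, and run Algorithm 1 with $\eta=\mathcal R/(H\sqrt N)$. Starting from $x_0=0$, set $x_t=x_{t-1}+\tau y_t$ and send $h_t=h(x_t)$.

**Theorem 6.1.** *Assume (A3). Then $\mathbb E[f(x_N)-f(x_\star)]\le\tilde O(HR\,N^{-1/2+\theta/\pi})$.*

*Proof.* Write $F_t=F(x_t)$ and define
$$u(x)=J(x)^{-1}\,\Pi_{R'}[P(x_\star)-P(x)].$$
By convexity of $C$, we always have $\langle\nabla f(x),u(x)\rangle\le0$. If $F(x)\le2F_0$, the midpoint of $P(x)$ and $P(x_\star)$ has $C$-value at most $f(0)$, so it is within $\kappa R$ of $P(x_\star)$. The projection is then inactive, and $\langle\nabla f(x),u(x)\rangle\le-F(x)$.

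Put $u_t=u(x_t)$ and $r_t=\tau\langle\nabla f(x_t),y_t-u_t\rangle+H\rho\tau^2D^2/2$. Let $Z\ge0$ be the largest sum of the $r_t$ over an interval, possibly empty. Convexity of $C$ and smoothness of $P$ give
$$F_t\le F_{t-1}+\tau\langle\nabla f(x_t),u_t\rangle+r_t.$$
In particular, $F_t\le F_0+Z$ for all $t$. If $Z>F_0$, then $F_N\le2Z$. Otherwise $(1+\tau)F_t\le F_{t-1}+r_t$ for all $t$, and
$$F_N\le(1+\tau)^{-N}F_0+\sum_t(1+\tau)^{t-1-N}r_t\le F_0/\sqrt N+Z.$$
The last step holds because increasing weights in $[0,1]$ form a sub-convex combination of indicators of suffixes.

Since $F_0\le\kappa HR$, it remains to bound $\mathbb E[Z]$. The field $u$ has norm at most $R'$ and is $(\rho R'+\kappa)$-Lipschitz. The path $(x_t)$ has length at most $D\log N$. By (3) with radius $R'$, there are at most $K$ calm intervals for $B_t=B(x_t)$. Theorem 3.3(b) and (4) give, on every interval,
$$\sum_{t\in\mathcal I}\langle B_th_t,y_t-u_t\rangle\le\frac{40\mathcal R^2}\eta+\frac{\kappa\eta}2\sum_{t\le N}\|h_t\|^2.$$
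The terms $\langle\nabla f(x_t)-B_th_t,y_t-u_t\rangle$ are martingale differences with second moments at most $4D^2H^2$. By Doob's inequality, their largest interval sum has expectation at most $8DH\sqrt N$. Hence
$$\mathbb E[Z]\le\tau(48+\kappa)\mathcal RH\sqrt N+NH\rho\tau^2D^2=\tilde O(HR\,N^{-1/2+\theta/\pi}).\qquad∎$$

## 7 Online Learning in Finite Dimension

**(A4) Oracle & Assumptions.** An unknown $B\in\mathcal M_\kappa\cap\mathcal C_\theta$ is fixed, and $d\ge2$. In round $t\in[T]$ the learner plays $x_t$, observes $h_t$, and suffers the unobserved loss $\langle Bh_t,x_t\rangle$. We assume $\sum_t\|h_t\|^2\le G^2$. Regret is measured against the ball of radius $R$, while the learner may play in any bounded set.

**Theorem 7.1.** *Under (A4), the minimax expected regret lies between $\frac14RG\min\{\lfloor d/2\rfloor,T\}^{\theta/\pi}$ and $22\kappa^2RG\min\{d,T\}^{\theta/\pi}$.*

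*Proof.* For the lower bound, apply Lemma 5.2 with $m=\min\{\lfloor d/2\rfloor,T\}$, and extend $A$ by the identity to $\mathbb R^d$. For a Haar-random $U$, let $B=UA^{-1}U^\top$. Let $h_t=GUAg_t/\sqrt m$ for $t\le m$, and $h_t=0$ afterwards.

Composing $U$ with the reflection $g_t\mapsto-g_t$ preserves its law and the observations before round $t$, and negates the loss vector of round $t$. So the learner's expected loss is zero. The comparator $-RUu$ has total loss at most $-\frac14RGm^{\theta/\pi}$.

For the upper bound, take $\phi=\theta$. If $T\le d$, play $y_t$ with $\eta=4RT^{\theta/\pi}/G$. Theorem 3.3(a) and (4) give regret at most $4\kappa RGT^{\theta/\pi}$.

If $T>d$, we group the rounds into blocks. A block ends when its sum of the $h_t$ reaches norm $G/\sqrt d$, or at time $T$. Let $H_1,\dots,H_n$ be the block sums and $\Sigma=\sum_k\|H_k\|^2$. Then $n\le1+d\Sigma/G^2$, so $n^\gamma\le d^\gamma(1+\Sigma/G^2)$. Send the $H_k$ to Algorithm 1 with $\eta=4Rd^{\theta/\pi}/G$. For $\|u\|\le R$,
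$$\sum_k\langle BH_k,y_k-u\rangle\le\frac{8\kappa R^2n^\gamma}\eta+\frac{\kappa\eta}2\Sigma\le\kappa\eta\Big(\frac{G^2}2+\Sigma\Big).\tag{10}$$

We cancel the term $\Sigma$ by learning a matrix, as in the reduction of Gordon et al. (2008). Let $s_t$ be the sum of the observations before round $t$ in its block $k$. Maintain $\hat B_t\in\mathcal M_\kappa$ and play
$$x_t=y_k-2\kappa\eta\,w_t,\qquad w_t=\hat B_t^{-\top}s_t.$$
Update $\hat B_t$ by projected online gradient descent on the losses $M\mapsto\langle Mh_t,w_t\rangle$.

Since $\|w_t\|\le\kappa G/\sqrt d$, the squared Frobenius norms of these gradients sum to at most $\kappa^2G^4/d$. The convex set $\mathcal M_\kappa$ has Frobenius diameter at most $2\sqrt d$. With step size $2d/(\kappa G^2)$, the regret of this matrix learner is therefore at most $2\kappa G^2$ (Zinkevich, 2003). As $\langle\hat B_th_t,w_t\rangle=\langle h_t,s_t\rangle$,
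$$\sum_t\langle Bh_t,w_t\rangle\ge\sum_t\langle h_t,s_t\rangle-2\kappa G^2\ge\frac{\Sigma-G^2}2-2\kappa G^2.$$
Together with (10), the regret is at most $\kappa\eta G^2(3/2+4\kappa)\le22\kappa^2RGd^{\theta/\pi}$. ∎

## 8 Conclusion

For slowly varying linear misalignment, the phase determines the optimal exponent at every level of smoothness and noise, and fractional descent attains it.

Three questions remain. Our bounds match only up to polynomial factors in $\kappa$, $1+\rho R$ and $\log N$, and we do not know the optimal dependence on these. Algorithm 1 stores all past steps, and we have not determined how much memory is necessary. Finally, Theorem 5.1 uses noise of bounded variance, so it does not settle the smooth stochastic rate for almost surely bounded oracles.

## A Missing Proof in Section 3

*Proof of Lemma 3.1.* In generating functions, Algorithm 1 reads $2y=(\psi-1)(z-y)$. This is $y=pz$, which is (2).

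Let $q(\zeta)=1-(1-\zeta)^{1-\gamma}$. By the binomial series its coefficients are non-negative, with $q(0)=0$ and $q(1)=1$. The same then holds for $p=q/(2-q)=\sum_{j\ge1}(q/2)^j$. Using $\min\{x,1\}\le2(1-e^{-x})$, and $1-p\le2(1-q)$ on $[0,1]$,
$$\sum_kp_k\min\{k,n\}\le2n\big(1-p(e^{-1/n})\big)\le4n(1-e^{-1/n})^{1-\gamma}\le4n^\gamma.$$

Set $z_t=0$ for $t\le0$, so that $y_t$ is a convex combination of the $z_{t-k}$. Then $\|y_t\|\le D$, and by linearity and Jensen's inequality,
$$\sum_{t\in\mathcal I}(z_t-y_t)=\sum_kp_k\sum_{t\in\mathcal I}(z_t-z_{t-k}),\qquad E_{\mathcal I}\ge\sum_kp_k\sum_{t\in\mathcal I}\big(\|z_t\|^2-\|z_{t-k}\|^2\big).$$
Each inner sum telescopes to $\min\{k,n\}$ terms of each sign, which gives both bounds. ∎

## B Missing Proofs in Section 5

*Proof of Lemma 5.3.* Let $\mathcal V_t$ be the real span of the vectors $\xi_s$ and $h(v_s)$ for $s<t$. Let $\mathcal F_t$ be generated by these vectors, the algorithm's seed, the earlier oracle coins, and the restriction of $U$ to $\mathcal V_t$. We maintain two properties: $x_t$ is $\mathcal F_t$-measurable, and given $\mathcal F_t$, the matrix $U$ is uniform among orthogonal maps with that restriction.

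Write $x_t=x'+\beta w$, where $x'\in U\mathcal V_t$ and $w$ is an $\mathcal F_t$-measurable unit vector orthogonal to $U\mathcal V_t$. This is possible because $d>2n$. Given $\mathcal F_t$, the vector $U^\top w$ is uniform on the unit sphere of $\mathcal V_t^\perp$.

Using fresh randomness, draw a chi variable $r$ with $\dim\mathcal V_t^\perp$ degrees of freedom and a standard Gaussian $\xi'$ in $\mathcal V_t$. Then $\xi_t=rU^\top w+\xi'$ is standard Gaussian and independent of $\mathcal F_t$, and $v_t\in\mathcal V_t+\mathbb R\xi_t$.

Revealing $\xi_t$ conditions $U$ only on the preimage of the known vector $w$. This determines $v_t$ and $f(v_t)$, and a fresh coin then determines $h(v_t)$. Revealing $Uh(v_t)$ conditions $U$ only on the image of a known vector. Both steps leave $U$ uniform among the consistent maps, so both properties hold at time $t+1$. ∎

*Proof of Lemma 5.4.* Let $\Xi_0$ be the complex $m\times n$ matrix whose columns are the components of $\xi_1,\dots,\xi_n$ in $V$. For $l\in[n]$, let $\Xi_l$ be the corresponding $M\times n$ matrix for the $l$th copy of $\mathbb C^M$. Then
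$$\mathbb E\|\Xi_0\|_F^2=2mn,\qquad\mathbb E\|\Xi_l^*\Xi_l-2M\,\mathrm{Id}\|_F^2=4Mn^2.$$
By Markov's inequality, with probability at least $1-1/8-4n^3/M\ge3/4$, we have $\|\Xi_0\|\le4\sqrt{mn}$ and every $\Xi_l$ with $l\ge1$ has least singular value at least $\sqrt M$. Assume this event.

Take $v\in\mathcal L_{n,k}$, represented by the vector of polynomials $\mathbf q=(q_1,\dots,q_n)$. The polynomial $l\mapsto\mathbf q(l^2/n^2)$ has degree less than $2n$, so its $2n$th finite difference vanishes:
$$\sum_{l=-n}^n(-1)^l\binom{2n}{n+l}\mathbf q(l^2/n^2)=0.$$
The central binomial coefficient is the largest, so $\|\mathbf q(0)\|\le2n\max_{l\in[n]}\|\mathbf q(l^2/n^2)\|$.

The $l$th block of $\Lambda v$ is $(l/n)\,\Xi_l\,\mathbf q(l^2/n^2)$. Therefore $\|\Lambda v\|\ge\sqrt M\,\|\mathbf q(0)\|/(2n^2)$. For $j>k$, Lemma 5.2 gives
$$|\langle g_j,v\rangle|=|\langle g_j,\Xi_0\mathbf q(0)\rangle|\le\frac{8n^2\sqrt{mn}}{\sqrt M}\|\Lambda v\|=\frac{\|\Lambda v\|}{100m}=\frac\tau\epsilon\|\Lambda v\|.\qquad∎$$
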